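# The Limit of Guess-and-Match Algorithms for Clustering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fomin, Golovach, Inamdar, Purohit and Saurabh solve $k$-Median on $n$ points by making $\mathcal O^*(1.89^n)$ guesses and computing a minimum-weight perfect matching for each. We ask how many guesses an algorithm of this form needs. Up to a subexponential factor, the answer is $\binom{n}{n/4}\approx 1.7548^n$.

We first give a deterministic reduction to this many matching instances, for every $k$ and arbitrary distances. We then prove, without any complexity assumption, that $\binom nk2^{-o(n)}$ guesses are necessary whenever $k\le n/4$. This holds even if every guess is followed by a linear program of size $2^{n^{1/5}}$, in which an entire perfect matching polytope or submodular polyhedron counts as one constraint. Both results also hold for $k$-Means. For the supplier version with $m$ candidate centers, we show that $2^{m-o(m)}$ guesses are necessary.

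## 1 Introduction

Many exact algorithms guess part of a solution and find the rest with a classical polynomial-time method. In this paper we determine how far this approach can go for the following clustering problem.

> **$k$-Median**
> *Input:* A metric space $(X,d)$ with $n$ points, and a positive integer $k\le n$.
> *Task:* Split $X$ into clusters $X_1,\dots,X_k$ with centers $c_i\in X_i$ so that $\sum_{i=1}^k\sum_{x\in X_i}d(c_i,x)$ is minimum.

In $k$-Means, the distances in this sum are squared.

Trying all sets of centers takes $\binom nk$ guesses. Fomin et al. [9] showed that it suffices to guess the centers of the clusters with at least three points, because a minimum-weight perfect matching then finds the rest. This takes about $\binom n{n/3}\le1.89^n$ guesses. Cygan, Pilipczuk and Wojtaszczyk [6] had obtained the same constant for Capacitated Dominating Set by a similar method.

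Fomin et al. also proved lower bounds, assuming the Exponential Time Hypothesis and the Set Cover Conjecture. Recent preprints refute both assumptions [1, 14, 15]. We therefore ask a question that depends on neither: *how much must be guessed before $k$-Median becomes a matching problem, or a linear program?*

To make this precise, we define a *scheme* in Section 2. Informally, it is a list of auxiliary problems, called *guesses*, whose best value is the optimal clustering cost. As in [9], their feasible regions depend only on $n$ and $k$, and the distances enter through the objectives. A feasible region may combine linear inequalities, perfect matching polytopes and submodular polyhedra. This covers flows, matchings and matroid intersection. Throughout, let
$$\theta=4/3^{3/4}=1.75476\ldots,\qquad\text{so that}\qquad\binom n{\lfloor n/4\rfloor}=\theta^{\,n-o(n)}.$$

**Theorem 1.** *For every $k\le n$, $k$-Median ($k$-Means) has a scheme with at most $\theta^{\,n+o(n)}$ guesses, each an instance of Minimum Weight Perfect Matching with $\mathcal O(n^3)$ edges. The scheme gives a deterministic algorithm that uses time $\mathcal O(1.755^n)$ and polynomial space.*

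Our main result is that $\theta$ cannot be improved.

**Theorem 2.** *Let $\epsilon>0$, let $n$ be sufficiently large, and let $k\le n/4$. Every scheme for $k$-Median ($k$-Means) whose auxiliary problems have size at most $2^{n^{1/5}}$ makes at least $\binom nk2^{-\epsilon n}$ guesses.*

Thus trying all sets of centers is essentially the best scheme up to $k=n/4$, and this is exactly where it stops being so.

To see the idea of Theorem 1, suppose that all clusters have three points. The algorithm of [9] then guesses every center. But a matching can itself decide whether a point takes exactly two further points or joins a known center. It is enough to use two adjacent copies of the point, a standard device in the theory of graph factors (see [5]). So the roles of some points can be left undecided. We choose these points at random, in the spirit of monotone local search [8]. Clusters with three points then become cheaper than clusters with four.

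For Theorem 2, suppose that a scheme makes too few guesses. Then one guess handles a large class of clusterings. We show that this class leaves the roles of linearly many points undecided. If clusters have at least four points, these undecided points can encode 3-dimensional matching. The difficulty is that the class is arbitrary and has exponentially small density, yet it must realize exponentially many prescribed configurations on one copy of a gadget. We find such a copy using the container argument of Campos and Samotij [3], the theorem of Park and Pham [16], and dependent random choice [10]. The first two tools are also combined in [20].

The closest earlier lower bounds concern extended formulations. Our last step uses the rectangle method of Yannakakis [19] and the unique disjointness problem, as do Fiorini et al. [7] and, for 3-dimensional matching, Avis and Tiwary [2]. The papers [4, 11, 18] bound the number of general integer variables in small formulations of problems such as matching and stable set. Their bounds lose at least a logarithmic factor, so they do not determine the base of an exponential. They also do not allow matching as a subproblem, since matching has no small linear program [17]. Theorem 2 gives the exact leading constant for binary variables: at $k=\lfloor n/4\rfloor$, small formulations of $k$-Median need $(0.8112\ldots-o(1))n$ of them, and this many suffice up to $o(n)$ (Corollary 16).

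We also consider the supplier version, $k$-Median Facility Location, in which the centers must come from a given set $F$ of $m$ candidates. Fomin et al. asked whether enumerating the $2^m$ subsets of $F$ can be improved to $(2-\epsilon)^m$. In Section 6 we show that no scheme of size at most $2^{n^{1/5}}$ does this, even for $n=2m$.

These lower bounds concern schemes, and we do not claim that $1.755^n$ is the best possible running time. Algorithms that choose their subproblems after reading the input, such as those of [14], lie outside the model and may be much faster. We leave open the optimal number of guesses for a fixed ratio $k/n>1/4$, and whether Theorem 2 extends to size $2^{o(n)}$.

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$, and logarithms are binary. The binary entropy function $h$ satisfies $\sum_{i\le\alpha n}\binom ni\le2^{h(\alpha)n}$ for $\alpha\le1/2$. Arithmetic on distances has unit cost.

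We view a *clustering* $\varphi$ as a spanning forest on $X$ that consists of $k$ stars with marked centers. The other points are its *leaves*. Every clustering has $n-k$ edges, and $\mathsf{cost}_d(\varphi)$ is their total length. The minimum cost is $\mathsf{OPT}(d)$.

**Definition 3.** A polyhedron $Q$ has *size at most $R$* if it has at most $R$ coordinates and is defined by at most $R$ conditions on a vector $y$, each of one of the following kinds.

1. A linear inequality or equation.
2. For a set $S$ of coordinates, identified with the edges of a multigraph, $y|_S$ lies in the convex hull of the perfect matchings.
3. For a set $S$ of coordinates and a submodular function $g\colon2^S\to\mathbb R$ with $g(\emptyset)=0$, we have $\sum_{e\in U}y_e\le g(U)$ for all $U\subseteq S$.

**Definition 4.** Fix $X$ and $k$. A *guess* consists of a class $\mathcal F$ of clusterings, a polyhedron $Q$, a point $y_\varphi\in Q$ for each $\varphi\in\mathcal F$, and an affine function $w_d$ for each metric $d$ on $X$, such that
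$$w_d(y_\varphi)=\mathsf{cost}_d(\varphi)\ \text{ for all }\varphi\in\mathcal F,\qquad w_d(y)\ge\mathsf{OPT}(d)\ \text{ for all }y\in Q.\tag{1}$$
A *scheme of size at most $R$* is a list of guesses whose polyhedra have size at most $R$ and whose classes together contain every clustering.

In a scheme, $\mathsf{OPT}(d)$ is the least of the values $\min_Qw_d$. The dependence of $w_d$ on $d$ is arbitrary. When it is affine, as in [9], the classes need not be specified.

**Observation 5.** *Let $Q_1,\dots,Q_N$ be polytopes, and let $w^i_d(y)$ be affine in $y$ and affine in $d$. If $\mathsf{OPT}(d)=\min_i\min_{y\in Q_i}w^i_d(y)$ for every metric $d$, then these data extend to a scheme with $N$ guesses.*

*Proof.* Fix $\varphi$. Give its edges length $1.1$ and all other pairs length $1.9$. Every $d$ in a small open ball around this vector is a metric for which $\varphi$ is optimal. So for each such $d$ there are an index $i$ and a vertex $y$ of $Q_i$ with $w_d^i(y)=\mathsf{cost}_d(\varphi)$. Finitely many proper affine subspaces cannot cover a ball. Hence one pair $(i,y)$ satisfies this equation for all $d$. Put $\varphi$ in the $i$th class, with $y_\varphi=y$. ∎

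## 3 Proof of Theorem 1

We guess a partition $(A,B,L)$ of $X$. The points of $A$ are centers, the points of $L$ are leaves or singleton clusters, and the points of $B$ are undecided. A clustering is *compatible* with the partition if each of its clusters has one of the following types.

* *Type 1.* Exactly one point of the cluster is in $A$. If the cluster has at least three points, this point is its center.
* *Type 2.* The cluster consists of a center in $B$ and two leaves in $L$.
* *Type 3.* The cluster is a single point of $L$.

**Algorithm.** Go through the partitions given by Lemma 8 below. For each, try all integers $k_2,k_3\ge0$ with $|A|+k_2+k_3=k$ and $2k_2+k_3\le|L|$. Compute a minimum-weight perfect matching in the auxiliary graph, if it has a perfect matching. Return the clustering of the lightest matching found.

**Construction of the auxiliary graph.** The multigraph $G$ has the points of $L$ as vertices, together with the following.

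* For each $f\in B$, add two vertices $f^1,f^2$. Join each of them to every $x\in L$ by an edge of weight $d(f,x)$. For every $c\in A$, add an edge $f^1f^2$ of weight $d(f,c)$.
* Add a set $U_{\sf iso}$ of $k_3$ vertices, each joined to all of $L$ by edges of weight $0$.
* Add a set $U_{\sf out}$ of $|L|-2k_2-k_3$ vertices. For every $u\in U_{\sf out}$, $x\in L$ and $c\in A$, add an edge $ux$ of weight $d(x,c)$.

**Lemma 6.** *Every perfect matching of $G$ defines a clustering whose cost equals the weight of the matching, for every $d$. Every compatible clustering with $k_2$ clusters of Type 2 and $k_3$ of Type 3 arises in this way, up to the choice of centers in clusters with two points.*

*Proof.* Given a perfect matching, make the points of $A$ centers. If $f^1$ and $f^2$ are matched by the edge for $c$, attach $f$ to $c$. Otherwise they are matched to two points of $L$, and we make these the leaves of $f$. A point matched into $U_{\sf iso}$ becomes a singleton. A point matched into $U_{\sf out}$ by an edge for $c$ is attached to $c$.

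Exactly $2k_2$ points of $L$ are matched to copies of points of $B$. So there are $|A|+k_2+k_3=k$ clusters, and their cost is the weight of the matching. Conversely, a compatible clustering attaches exactly $|U_{\sf out}|$ points of $L$ to points of $A$. Reading the same rules backwards therefore gives a perfect matching. ∎

**Lemma 7.** *Place each point independently in $A$, $B$ or $L$ with probabilities $\frac14,\frac14,\frac12$. A fixed clustering is compatible with the resulting partition with probability at least $\theta^{-n}$.*

*Proof.* A cluster with $s$ points has one of the three types with probability $\nu_s/4^s$, where
$$\nu_1=3,\qquad\nu_2=6,\qquad\nu_3=9+4=13,\qquad\nu_s=3^{s-1}\quad(s\ge4).$$
In every case $\nu_s\ge3^{3s/4}$; for $s=1,2,3$ the right side is below $2.3$, $5.2$ and $11.9$, respectively. So the probability is at least $\theta^{-s}$. Different clusters are independent. ∎

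**Lemma 8.** *In time $\theta^{\,n+o(n)}$ and polynomial space, one can deterministically list partitions so that every clustering is compatible with one of them.*

*Proof.* Let $\ell=\lceil\frac14\log\log n\rceil$ and $M=4^\ell$. Add fewer than $\ell$ dummy singleton clusters so that $\ell$ divides $n$, and split the points into blocks of length $\ell$. Encode the random partition by uniform labels from $\Sigma=\{A,B,L,L'\}$, where $L'$ also means $L$.

Fix a clustering. For a labeling $\sigma$ of some initial blocks, let $P(\sigma)$ be the conditional probability of compatibility. If $P(\sigma)>0$, define $\xi(\tau)=P(\sigma\tau)/P(\sigma)$ for the labelings $\tau\in\Sigma^\ell$ of the next block. This function is nonnegative and has mean $1$. It is determined by:

* the partition of the block into clusters, and the positions of centers in it;
* the sizes of these clusters, with all sizes above three treated alike;
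* the roles and existing labels of the points in those of them that have size at most three.

So, over all clusterings and all $\sigma$, the function $\xi$ belongs to an explicit set of $\ell^{\mathcal O(\ell)}$ functions.

We claim that $\Sigma^\ell$ has an ordering in which every such $\xi$ has a labeling $\tau$ with
$$\operatorname{rank}(\tau)\le6\ell^3\,\xi(\tau).\tag{2}$$
Since $\sum_{j\le M}1/j\le3\ell$, there is a $j$ such that $j$ labelings satisfy $\xi(\tau)\ge M/(3\ell j)$. In a random ordering, all of them have rank above $\lceil\ell^2M/j\rceil$ with probability at most $e^{-\ell^2}$. A union bound over $\xi$ proves the claim for large $n$. As $M=\mathcal O(\sqrt{\log n})$, exhaustive search finds the ordering in polynomial time.

Now label the blocks one by one according to (2). The value of $P$ stays positive, so it ends at $1$. By Lemma 7, the product of the ranks used is at most $N=(6\ell^3)^{n/\ell}\theta^n$.

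We list all labelings whose product of ranks is at most $N$. There are at most $N\big(\sum_{j\le M}1/j\big)^{n/\ell}=\theta^{\,n+o(n)}$ of them. Depth-first search lists them with polynomial delay, because every admissible prefix can be continued with rank $1$. ∎

**Running time.** Each partition gives $\mathcal O(n)$ graphs with $\mathcal O(n^3)$ edges. By Lemmas 6 and 8, their perfect matching polytopes form a scheme. Edmonds' algorithm solves each instance in polynomial time, and $\theta<1.755$. We used neither the triangle inequality nor any bound on the distances, so the same proof works for $k$-Means. This proves Theorem 1. ∎

## 4 Disjointness Hardness

In this section we identify a pattern of optimal solutions that no small polyhedron can have. We then build a clustering gadget with this pattern. We use the following result of Kaibel and Weltge.

**Proposition 9 ([13]).** *Let $\mathcal R$ be a set of pairs $(a,b)$ of disjoint subsets of $[r]$. If $|a\cap b'|\ne1$ for all $(a,b),(a',b')\in\mathcal R$, then $|\mathcal R|\le2^r$.*

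In the next proof, the rectangles for matchings are due to Yannakakis [19]. Those for submodular functions extend a known observation about matroids [12].

**Lemma 10.** *Let $Q$ have size at most $R$. Suppose that there are points $y_a\in Q$ for $a\subseteq[r]$, and affine functions $w_b$ for $\emptyset\ne b\subseteq[r]$, such that $y_a$ minimizes $w_b$ over $Q$ if and only if $|a\cap b|=1$. Then $R^3\ge1.5^r-1$.*

*Proof.* Write out the conditions that define $Q$ as a finite linear system. For a matching condition use Edmonds' description: nonnegativity, the degree equations, and $y(\delta(U))\ge1$ for each odd vertex set $U$, where $\delta(U)$ is the cut of $U$.

A *rectangle* is a product of a set of points of $Q$ and a set of inequalities, such that each of the inequalities is strict at each of the points. We show that, for each condition, at most $R^2$ rectangles cover all strict pairs.

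A single inequality needs one rectangle. For a matching condition, this takes care of the $|S|$ nonnegativity constraints. For the odd sets, fix for each $y\in Q$ a decomposition of $y|_S$ into perfect matchings with positive coefficients. The inequality for $U$ is strict exactly when one of these matchings has at least two edges in $\delta(U)$. So for each pair of edges we take the points whose decomposition has a matching containing both, and the odd sets whose cut contains both.

For a submodular condition, the sets that are tight at $y$ are closed under union and intersection. We use two kinds of rectangles.

* For $e\in S$, take the points at which no tight set contains $e$, and the sets $U$ that contain $e$.
* For distinct $e,e'\in S$, take the points at which every tight set containing $e$ also contains $e'$, and the sets $U$ that contain $e$ but not $e'$.

If $(y,U)$ is in none of these, then each $e\in U$ lies in a smallest tight set, and that set is contained in $U$. Hence $U$ is a union of tight sets and is tight.

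We now have at most $R^3$ rectangles. Let $Q_b$ be the face on which $w_b$ is minimum. It is nonempty, since $b\ne\emptyset$. If $a\cap b=\emptyset$, then $y_a\notin Q_b$, so some inequality is tight on all of $Q_b$ and strict at $y_a$. Assign $(a,b)$ to a rectangle that contains $y_a$ and this inequality.

If $(a,b)$ and $(a',b')$ are assigned to the same rectangle, then $y_a\notin Q_{b'}$, and so $|a\cap b'|\ne1$. By Proposition 9, each rectangle receives at most $2^r$ of the $3^r-2^r$ pairs. ∎

**Construction of the gadget.** Let $\Pi$ be a forest with the following components.

* For each $i\in[r]$, a path with consecutive edges $e_{i,1},\dots,e_{i,2r}$.
* For each pair of distinct $i,j\in[r]$, a single edge $e'_{ij}=e'_{ji}$.

Call the vertices of each component alternately *left* and *right*. Add new vertices $z_{i,l}$, called *tips*, and form the triples
$$T_{i,l}=e_{i,l}\cup\{z_{i,l}\}\quad(i\in[r],\ l\in[2r]),\qquad T'_{i,j}=e'_{ij}\cup\{z_{i,2j}\}\quad(i\ne j).$$
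There are at most $3r^2$ triples. Each tip lies in one or two of them. In the latter case, their two edges of $\Pi$ are disjoint.

A *packing* is a set of pairwise disjoint triples. For $a\subseteq[r]$ we define a packing $\mathcal P_a$. If $i\in a$, it contains the triples $T_{i,l}$ with $l$ even, and otherwise those with $l$ odd. For each pair $\{i,j\}\not\subseteq a$, it also contains one triple $T'_{i,j}$, with the indices ordered so that $i\notin a$.

A *claw* is an ordered quadruple of distinct elements. For each triple $T$, with left vertex $x$, right vertex $y$ and tip $z$, add five new vertices $f_T,f'_T,c_T,u_T,v_T$ and define three claws:
$$O_T=(f_T,x,y,z),\qquad U_T=(c_T,f_T,u_T,v_T),\qquad U'_T=(c_T,f'_T,u_T,v_T).$$
The gadget has a set $\Gamma$ of at most $20r^2$ vertices, and at most $9r^2$ claws. Its *configurations* are
$$\mathcal K_a=\{O_T,U'_T:T\in\mathcal P_a\}\cup\{U_T:T\notin\mathcal P_a\}\qquad(a\subseteq[r]).$$
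The claws in one configuration are pairwise disjoint.

For a clustering $\varphi$, let $I(\varphi)$ be the set of claws that consist of a center followed by three of its leaves.

**Lemma 11.** *Let $\psi\colon\Gamma\to X$ be injective. Suppose that for each $a\subseteq[r]$ there is a clustering $\varphi_a$ with $\psi(\mathcal K_a)\subseteq I(\varphi_a)$. Then for each nonempty $b\subseteq[r]$ there is a metric $d_b$ on $X$ for which $\varphi_a$ is optimal if and only if $|a\cap b|=1$.*

*Proof.* Identify $\Gamma$ with its image, and fix $b$. We first define weights $\omega$ on the triples. A triple receives $2r^2$ for each inner vertex of a path that it contains. In addition, $T_{i,2}$ receives a bonus of $1$ if $i\in b$, and $T'_{i,j}$ receives a bonus of $2$ if $i,j\in b$.

The bonuses in any packing total at most $r^2$, and every $\mathcal P_a$ covers all inner vertices. So a heaviest packing covers all inner vertices. On each long path it must then take all the even triples or all the odd triples. Let $a$ be the set of paths on which it takes the even ones, and let $t=|a\cap b|$. The packing contains at most one of $T'_{i,j}$ and $T'_{j,i}$, and neither if $i,j\in a$. Its bonuses therefore total at most
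$$t+2\binom{|b|}2-2\binom t2=|b|(|b|-1)+1-(t-1)^2.$$
For every $a$, the packing $\mathcal P_a$ attains this value. Hence $\mathcal P_a$ is a heaviest packing exactly when $|a\cap b|=1$.

Let $\Lambda=5r^2$, so that $0\le\omega(T)\le\Lambda$. Define rewards on pairs of points by
$$\rho(f_Tx)=\Lambda\quad(x\in T),\qquad\rho(f_Tc_T)=3\Lambda-\omega(T),\qquad\rho(c_Tu_T)=3\Lambda,$$
and let $\rho=0$ on all other pairs. For distinct points put $d_b=6\Lambda-\rho$. These distances lie in $[3\Lambda,6\Lambda]$, so $d_b$ is a metric. All clusterings have $n-k$ edges, so the optimal ones are those with the largest total reward.

Consider any clustering $\varphi$. Let $\mathcal P$ be the set of triples $T$ such that $f_T$ is adjacent in $\varphi$ to all three points of $T$. These points $f_T$ are centers, so $\mathcal P$ is a packing.

We bound the reward from the five pairs that belong to $T$. If $f_T$ has no neighbor in $T$, it is at most $6\Lambda-\omega(T)$. Suppose that $f_T$ has $j\ge1$ neighbors in $T$. A star forest has no path with three edges, so $f_Tc_T$ or $c_Tu_T$ is absent. The reward is then at most $(3+j)\Lambda$. This equals $6\Lambda$ for $j=3$, and is at most $6\Lambda-\omega(T)$ for $j\le2$. Summing over $T$,
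$$\rho(\varphi)\le\sum_T\big(6\Lambda-\omega(T)\big)+\omega(\mathcal P).$$
For $\varphi=\varphi_a$ we have $\mathcal P=\mathcal P_a$, and equality holds. Some $\mathcal P_a$ is a heaviest packing. So $\varphi_a$ is optimal exactly when $\mathcal P_a$ is a heaviest packing. ∎

## 5 Finding the Gadget in a Large Class

Fix $\epsilon>0$ and an integer $s\ge4$. Let $n$ be large and let $n/s\le k\le n/4$. Let $\Phi$ be the set of clusterings in which every cluster has $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ points. These sizes lie between $4$ and $s$, and the permutations of $X$ act transitively on $\Phi$. We use the gadget with $r=\lceil6n^{1/5}\rceil$. The goal of this section is the following lemma.

**Lemma 12.** *Let $\mathcal F\subseteq\Phi$ satisfy $|\mathcal F|\ge2^{\epsilon n}|\Phi|/\binom nk$. Then there is an injection $\psi\colon\Gamma\to X$ such that, for every $a\subseteq[r]$, some $\varphi_a\in\mathcal F$ has $\psi(\mathcal K_a)\subseteq I(\varphi_a)$.*

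For a finite set $\Omega$ with at least two elements, let $\Omega_p$ contain each element independently with probability $p$. We use the theorem of Park and Pham in the following form.

**Proposition 13 ([16]).** *There is an absolute constant $K$ with the following property. Let $\mathcal U\subseteq2^\Omega$ be closed under supersets, and suppose that $\Pr[\Omega_p\in\mathcal U]<1/2$. Put $q=p/(K\log|\Omega|)$. Then there is $\mathcal G\subseteq2^\Omega$ such that $\sum_{E\in\mathcal G}q^{|E|}\le1/2$ and every member of $\mathcal U$ includes a member of $\mathcal G$.*

The construction in the next lemma is that of Campos and Samotij [3]. We give the proof in the form that we need.

**Lemma 14.** *Let $\mathcal D\subseteq2^\Omega$ be closed under subsets. Let $0<p\le1/2$, $\mu\ge\max\{1,p|\Omega|\}$ and $q=p/(K\log|\Omega|)$. There are at most $(|\Omega|+1)^{8\mu^2}$ subsets of $\Omega$, called containers, with the following properties.*

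1. *Every member of $\mathcal D$ lies in a container.*
2. *For every container $Z$ there is $\mathcal G\subseteq2^\Omega$ with $\sum_{E\in\mathcal G}q^{|E|}\le1/2$, such that every subset of $Z$ that includes no member of $\mathcal G$ belongs to $\mathcal D$.*

*Proof.* Define
$$\pi(S)=\Pr[S\cup\Omega_p\in\mathcal D],\qquad Z(S)=\Big\{v\in\Omega:\pi(S\cup\{v\})\ge\big(1-\tfrac1{4\mu}\big)\pi(S)\Big\}.$$
The containers are the sets $Z(S)$ with $S\in\mathcal D$ and $|S|\le8\mu^2$.

Given $I\in\mathcal D$, start with $S=\emptyset$. While $I\not\subseteq Z(S)$, add an element of $I\setminus Z(S)$ to $S$. Each step multiplies $\pi(S)$ by at most $e^{-1/(4\mu)}$. Since $S\in\mathcal D$, we always have $\pi(S)\ge(1-p)^{|\Omega|}\ge e^{-2\mu}$. So there are at most $8\mu^2$ steps, which proves the first property.

Now let $Z=Z(S)$ be a container. Let $W'$ be distributed as $\Omega_p$ conditioned on $S\cup\Omega_p\in\mathcal D$. Then $W'\in\mathcal D$. The conditioning event is decreasing. So if we reveal $W'$ one element at a time, each element is present with conditional probability at most $p$. We can therefore couple $W'$ with a copy $W$ of $\Omega_p$ so that $W'\subseteq W$. For $v\in Z$,
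$$\Pr[v\in W\setminus W']=p-p\,\frac{\pi(S\cup\{v\})}{\pi(S)}\le\frac p{4\mu}.$$
Thus, with probability at least $3/4$, we have $W\cap Z\subseteq W'$ and hence $W\cap Z\in\mathcal D$. Apply Proposition 13 to $\mathcal U=\{Y\subseteq\Omega:Y\cap Z\notin\mathcal D\}$. ∎

*Proof of Lemma 12.* Let $\Omega$ be the set of claws on $X$. Let $\mathcal D$ consist of all subsets of the sets $I(\varphi)$ with $\varphi\in\mathcal F$. Apply Lemma 14 with $p=n^{-3.55}$ and $\mu=n^{0.45}$. This gives $2^{o(n)}$ containers, and $q\ge n^{-3.56}$ for large $n$. Choose positive constants $\delta\le1/4$ and $\gamma$ with
$$h(2\delta)\le\epsilon/2,\qquad(4e^4s^4\gamma)^{\delta/s}\le1/4.$$

**A container with many undecided points.** A *line* is the set of claws obtained by fixing the entries in three positions. Given a container $Z$, repeatedly find a line that has at least one but fewer than $\gamma n$ remaining claws, and delete those claws. Let $H\subseteq Z$ be what remains. There are at most $4n^3$ lines, so $|Z\setminus H|\le4\gamma n^4$. Moreover:

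(∗) For every claw in $H$ and every position, at least $\gamma n$ values in that position give a claw in $H$.

Let $V_1$ and $V_2$ be the sets of points that occur in the first and in the second position, respectively, of a claw in $H$. Call the points of $V_1\cap V_2$ *undecided*. We claim that some container has at least $\delta n$ undecided points.

Suppose that $Z$ has fewer. Choose $\varphi\in\Phi$ uniformly, by applying a random permutation to a fixed clustering. Call a cluster *dirty* if one of its claws is in $Z\setminus H$, and put $j=\lceil\delta n/s\rceil\le k$. There are at most $2^ns^{4j}$ ways to select $j$ clusters and one claw from each. The probability that at least $j$ clusters are dirty is therefore at most
$$2^ns^{4j}\,\frac{(4\gamma n^4)^j}{n(n-1)\cdots(n-4j+1)}\le2^n(4e^4s^4\gamma)^j\le2^{-n}.$$
Here we used that the denominator is at least $(n/e)^{4j}$.

Suppose next that $I(\varphi)\subseteq Z$ and fewer than $j$ clusters are dirty. The dirty clusters contain at most $\delta n$ points. Every other cluster has its center in $V_1$ and its leaves in $V_2$, so any of its leaves that lies in $V_1$ is undecided. Hence the set of centers differs from $V_1$ in at most $2\delta n$ points. The set of centers is a uniform $k$-subset of $X$, and so
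$$\Pr[I(\varphi)\subseteq Z]\le2^{-n}+\frac{2^{h(2\delta)n}}{\binom nk}\le\frac{2\cdot2^{\epsilon n/2}}{\binom nk}.$$
If this held for all $2^{o(n)}$ containers, then $\mathcal F$ would be smaller than assumed. This proves the claim. Fix a container $Z$ with at least $\delta n$ undecided points, together with its sets $H$ and $\mathcal G$.

**A host graph for the forest.** By (∗), every point of $V_1$ begins at least $(\gamma n)^3$ claws of $H$. Put $\beta=\delta\gamma^3/2$. Then at least $2\beta n^4$ claws of $H$ begin with an undecided point.

For $e=(x,y)\in X^2$, let $N(e)$ be the set of points $z$ such that $(f,x,y,z)\in H$ for at least $\beta n$ undecided points $f$. Counting claws gives $\sum_e|N(e)|\ge\beta n^3$. Hence at least $\beta n^2/2$ pairs $e$ have $|N(e)|\ge\beta n/2$. Call these pairs *rich*.

Put $\eta=n^{-1/200}$, and call $(e,e')$ *bad* if $|N(e)\cap N(e')|<\eta n$. We use dependent random choice. Pick $100$ independent uniform points, and let $G_0$ be the set of rich pairs $e$ such that $N(e)$ contains all of them. Let $Y$ be the number of bad members of $G_0\times G_0$. With $\lambda=(\beta/2)^{101}/4$, we have
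$$\mathbb E|G_0|\ge4\lambda n^2,\qquad\mathbb EY\le\eta^{100}n^4=n^{7/2}.$$
So some outcome satisfies $|G_0|-\lambda n^{-3/2}Y\ge3\lambda n^2$. For this outcome, $|G_0|\ge3\lambda n^2$ and $Y\le n^{7/2}/\lambda$.

Regard $G_0$ as a bipartite graph between a left and a right copy of $X$. Repeatedly delete vertices of degree less than $\lambda n$. This removes at most $2\lambda n^2$ edges. It leaves a nonempty graph $G_1$ of minimum degree at least $\lambda n$.

**A random copy of the gadget.** We define $\psi$ one vertex at a time. Every choice below is uniform.

1. In each component of $\Pi$, map the first vertex to a left vertex of $G_1$. Map each later vertex to a neighbor of the image of its predecessor.
2. A tip lies in one or two triples. Let $e$, or $e$ and $e'$, be the images of their edges of $\Pi$. In the first case, map the tip into $N(e)$. In the second, abort if $(e,e')$ is bad, and otherwise map the tip into $N(e)\cap N(e')$.
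3. Map each $f_T$ to one of the at least $\beta n$ undecided points that make $\psi(O_T)$ a claw of $H$.
4. Since $\psi(f_T)\in V_2$, some claw of $H$ has $\psi(f_T)$ in the second position. Starting from it, use (∗) to resample positions $1$, $3$, $4$ and $2$ in turn, staying in $H$. The four new values are the images of $c_T$, $u_T$, $v_T$ and $f'_T$.

Unless we abort, every claw of the gadget is mapped into $H\subseteq Z$.

Each choice in step 1 has at least $\lambda n$ options. So two disjoint edges of $\Pi$ receive prescribed images with probability at most $(\lambda n)^{-4}$. Fewer than $r^2$ tips lie in two triples. The probability of aborting is thus at most $r^2Y(\lambda n)^{-4}=\mathcal O(n^{-0.1})$.

For large $n$, every choice in all four steps has at least $\eta n$ options, whatever the earlier choices were. So the probability that two vertices receive the same image is at most $|\Gamma|^2/(\eta n)=o(1)$. Also, any $j$ distinct vertices receive prescribed images with probability at most $(\eta n)^{-j}$.

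**All configurations at once.** Fix $E\in\mathcal G$. If $E\subseteq\psi(\mathcal K_a)$ for some $a$, then the members of $E$ are the images of $|E|$ pairwise disjoint claws of the gadget. There are at most $(9r^2)^{|E|}$ ways to assign such claws to the members of $E$, over all $a$ together. Each assignment prescribes the images of $4|E|$ vertices. Hence
$$\Pr\big[E\subseteq\psi(\mathcal K_a)\text{ for some }a\big]\le\Big(\frac{9r^2}{(\eta n)^4}\Big)^{|E|}\le q^{|E|},$$
because $9r^2(\eta n)^{-4}=\mathcal O(n^{-3.58})$. These probabilities sum to at most $1/2$ over $E\in\mathcal G$.

So with probability at least $1/2-o(1)$, we do not abort, $\psi$ is injective, and no $\psi(\mathcal K_a)$ includes a member of $\mathcal G$. By Lemma 14, every $\psi(\mathcal K_a)$ then belongs to $\mathcal D$, as required. ∎

## 6 Lower Bounds for $k$-Median and $k$-Median Facility Location

Let $F\subseteq X$ be a set of $m\ge k$ candidate centers. Schemes for $k$-Median Facility Location are defined as in Definition 4, using only the clusterings whose centers lie in $F$. Theorem 2 is the case $F=X$ of the following statement.

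**Theorem 15.** *Let $\epsilon>0$, let $n$ be sufficiently large, and let $k\le\min\{m,n/4\}$. Every scheme of size at most $2^{n^{1/5}}$ for $k$-Median Facility Location makes at least $\binom mk2^{-\epsilon n}$ guesses. The same holds for squared distances.*

*Proof.* Choose $s\ge4$ with $h(1/s)\le\epsilon$. If $k<n/s$, then $\binom mk\le2^{\epsilon n}$ and there is nothing to prove. So let $k\ge n/s$, and suppose that a scheme makes fewer guesses.

By symmetry, exactly $|\Phi|\binom mk/\binom nk$ members of $\Phi$ have all their centers in $F$. So the class of some guess contains at least $2^{\epsilon n}|\Phi|/\binom nk$ members of $\Phi$. Lemmas 12 and 11 give clusterings $\varphi_a$ in this class and metrics $d_b$, such that $\varphi_a$ is optimal for $d_b$ among all clusterings exactly when $|a\cap b|=1$.

Every nonempty $b$ has such an $a$. Hence restricting the centers to $F$ does not change the optimum for $d_b$. By (1), the minimum of $w_{d_b}$ over the polyhedron of the guess equals this optimum, and $y_{\varphi_a}$ attains it exactly when $|a\cap b|=1$. Lemma 10 now gives
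$$8^{n^{1/5}}\ge1.5^r-1\ge11^{n^{1/5}}-1,$$
which is false. For squared distances, use the metrics $\sqrt{d_b}$. ∎

Taking $n=2m$ and $k=\lfloor m/2\rfloor$ shows that the supplier version needs $2^{m-o(m)}$ guesses.

Finally, a *mixed-binary formulation* is a linear system with some variables restricted to $\{0,1\}$, whose solution set satisfies (1) for the class of all clusterings.

**Corollary 16.** *Let $k\le n/4$. Every mixed-binary formulation of $k$-Median with at most $2^{n^{1/5}}$ variables and constraints has at least $\log\binom nk-o(n)$ binary variables. There is a formulation of polynomial size with $\lceil\log\binom nk\rceil$ binary variables.*

*Proof.* Fixing $t$ binary variables in all possible ways gives a scheme with at most $2^t$ guesses. So the lower bound follows from Theorem 2.

For the upper bound, take a polynomial-size Boolean circuit that maps the strings of $\lceil\log\binom nk\rceil$ bits onto the indicator vectors of the $k$-subsets of $X$. When its inputs are binary, the usual linear inequalities for the gates force every gate to take its Boolean value. Add the linear constraints that assign each point fractionally to the selected centers. ∎
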